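\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\VTCP}{\mathrm{VTCP}(\tilde{\mathcal{A}},\tilde q)}
\DeclareMathOperator{\med}{med}

\title{A short proof of unique solvability for the vertical tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Li and Wu says that the vertical tensor complementarity problem has exactly one solution when its two tensors form a set of type strong $VP$, their order exceeds two, and the second is an $R$-tensor. We prove this in a few lines from the first hypothesis alone. The componentwise median of three vectors defines an odd map on a sphere, and any zero of this map gives a solution. The Borsuk--Ulam theorem is the only result quoted. No homotopy, degree computation or bound on the solutions is needed. We also give a counterexample to the existence theorem on which the original proof relies.
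\end{abstract}

\section{Introduction}

Complementarity problems are a common language for optimality and equilibrium conditions. Their linear and nonlinear theories are presented in \cite{CPS,FP}. A basic question is which data guarantee exactly one solution for every constant term.

For the tensor complementarity problem
\[
x\ge 0,\qquad q+\A x^{m-1}\ge 0,\qquad x^{T}(q+\A x^{m-1})=0,
\]
Song and Qi \cite{SQ} proved solvability when $\A$ is an $R$-tensor. Bai, Huang and Wang \cite{BHW} proved unique solvability when $\A$ is a strong $P$-tensor. Gowda \cite{G} extended such results to polynomial maps by degree theory.

Li and Wu \cite{LW} studied a version with two tensors, which also extends the generalized order linear complementarity problem \cite{GS} with two matrices; see \cite{CQW} for a related model. Let $\tA=\{\A_1,\A_2\}$ consist of tensors of order $m$ and dimension $n$, and let $\tilde q=\{q_1,q_2\}$ with $q_1,q_2\in\R^n$. The vertical tensor complementarity problem $\VTCP$ asks for $x\in\R^n$ with
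\[
q_1+\A_1x^{m-1}\ge0,\quad q_2+\A_2x^{m-1}\ge0,\quad
(q_1+\A_1x^{m-1})^{T}(q_2+\A_2x^{m-1})=0.
\]
Their main theorem \cite[Theorem 4.7]{LW} is the following. (All references to \cite{LW} are to the arXiv version of December 2022.)
\begin{quote}
\emph{If $\tA$ is of type strong $VP$, $m>2$, and $\A_2$ is an $R$-tensor, then the $\VTCP$ has exactly one solution for every $q_1,q_2\in\R^n$.}
\end{quote}
Uniqueness is a one-line calculation, so the work lies in existence. In \cite{LW} existence is deduced from Theorem 4.4 of that paper, which is false as stated (Example \ref{ex:false} below).

The closest earlier work is that of Pham and Nguyen \cite{PN} on pairs of polynomial maps. Their Propositions 4.4, 4.6 and 4.8, together with the fact that an injective continuous map has nonzero local degree, yield a correct proof that does not need the $R$-tensor hypothesis. That route uses two homotopies, a normalization argument to bound the zeros of each, and a local degree computation. For the horizontal problem, Yadav, Sharma and Palpandi \cite{YSP} obtained analogous results by degree theory, with Borsuk's odd mapping theorem among their tools; see also \cite{SV}. Later papers on the vertical problem include \cite{LJYT,WL}. Their full texts were not available to us, so our comparison does not cover them.

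Our contribution is the existence proof, and we claim no priority for the weaker hypotheses. The problem is usually written as an equation for the minimum of two vectors. We homogenize with a variable $t$ and use instead the median of those two vectors and $(-t,\dots,-t)^T$. The median is odd, so it has a zero on the unit sphere. A zero with $t\ne0$ gives a solution, and a zero with $t=0$ is exactly what the definition of type $VP$ forbids. Homogenizing in order to apply the Borsuk--Ulam theorem is a classical device for polynomial equations of odd degree, and the median (or mid function) is standard for box-constrained problems \cite{FP}. We have not seen them combined in this way.

Section 2 fixes notation and states the two tools. Section 3 recalls the classes of tensor sets. Section 4 proves the main theorem and then, independently, the boundedness criterion and the $Z$-tensor theorem of \cite{LW}. Section 5 concludes.

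\section{Preliminaries}

Throughout, $m\ge2$, $n\ge1$, $[n]=\{1,\dots,n\}$ and $e=(1,\dots,1)^T\in\R^n$. Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are taken componentwise. We write $\R^{[m,n]}$ for the real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^{n}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].
\]
The map $x\mapsto\A x^{m-1}$ is continuous and homogeneous of degree $m-1$. A vector $x$ solves the $\VTCP$ if and only if
\begin{equation}\label{eq:min}
(q_1+\A_1x^{m-1})\wedge(q_2+\A_2x^{m-1})=0.
\end{equation}

A tensor $\A$ is an \emph{$R$-tensor} if $x\wedge(\A x^{m-1}+te)=0$ with $t\ge0$ forces $x=0$. It is a \emph{$Z$-tensor} if every entry other than the diagonal entries $a_{i\cdots i}$ is nonpositive.

For real $a,b,c$, let $\med(a,b,c)$ be the middle one of the three numbers, counted with multiplicity. This function is continuous, and it is odd:
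\[
\med(-a,-b,-c)=-\med(a,b,c).
\]
The median is the point of the interval $[a\wedge b,\,a\vee b]$ nearest to $c$. Hence
\begin{align}
\med(a,b,0)=0&\iff ab\le0,\label{eq:med0}\\
\med(a,b,-t)=0&\iff a\wedge b=0\qquad\text{for } t>0.\label{eq:medt}
\end{align}
We apply $\med$ to vectors componentwise.

Let $S^n$ be the unit sphere of $\R^{n+1}$.

\begin{lemma}[Borsuk--Ulam \cite{B}; see {\cite[Theorem 2.1.1]{M}}]\label{lem:BU}
If $H:S^n\to\R^n$ is continuous and $H(-z)=-H(z)$ for all $z\in S^n$, then $H$ has a zero.
\end{lemma}

\section{Sets of tensors with special structures}

The following classes are those of \cite{LW}. Only the first two enter the main theorem.

\begin{definition}\label{def:types}
Let $\A_1,\A_2\in\R^{[m,n]}$. The set $\tA=\{\A_1,\A_2\}$ is of
\begin{enumerate}
\item \emph{type $VP$} if for every $x\ne0$ there is $i\in[n]$ with
\[
(\A_1x^{m-1})_i\,(\A_2x^{m-1})_i>0;
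\]
\item \emph{type strong $VP$} if for all $x\ne y$ there is $i\in[n]$ with
\begin{equation}\label{eq:strong}
(\A_1x^{m-1}-\A_1y^{m-1})_i\,(\A_2x^{m-1}-\A_2y^{m-1})_i>0;
\end{equation}
\item \emph{type $VR_0$} if $\A_1x^{m-1}\wedge\A_2x^{m-1}=0$ only for $x=0$;
\item \emph{type semi-positive} if $\A_1d^{m-1}>0$ and $\A_2d^{m-1}>0$ for some $d>0$.
\end{enumerate}
\end{definition}

The next observation is also made in \cite{LW}.

\begin{proposition}\label{prop:even}
If $\tA$ is of type strong $VP$, then it is of type $VP$ and $m$ is even.
\end{proposition}

\begin{proof}
Taking $y=0$ in \eqref{eq:strong} gives type $VP$. If $m$ were odd, both factors in \eqref{eq:strong} would vanish for $y=-x\ne0$.
\end{proof}

\section{Solution of the VTCP}

We begin with existence.

\begin{theorem}\label{thm:exist}
If $\tA$ is of type $VP$ and $m$ is even, then the $\VTCP$ has a solution for every $q_1,q_2\in\R^n$.
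\end{theorem}

\begin{proof}
For $(x,t)\in S^n\subset\R^n\times\R$, put
\[
H(x,t)=\med\bigl(t^{m-1}q_1+\A_1x^{m-1},\ \ t^{m-1}q_2+\A_2x^{m-1},\ \ -te\bigr)\in\R^n .
\]
This map is continuous, and it is odd because $m-1$ is odd. By Lemma \ref{lem:BU} it has a zero $(x,t)$. Since $(-x,-t)$ is also a zero, we may take $t\ge0$.

If $t=0$, then $x\ne0$, and \eqref{eq:med0} gives $(\A_1x^{m-1})_i(\A_2x^{m-1})_i\le0$ for all $i$. This contradicts type $VP$. So $t>0$, and \eqref{eq:medt} gives
\[
(t^{m-1}q_1+\A_1x^{m-1})\wedge(t^{m-1}q_2+\A_2x^{m-1})=0.
\]
Dividing by $t^{m-1}$ shows that $x/t$ satisfies \eqref{eq:min}.
\end{proof}

The main theorem follows. Its uniqueness part is the usual calculation for $P$-functions, as in \cite[Proposition 4.8]{PN}.

\begin{theorem}\label{thm:main}
If $\tA$ is of type strong $VP$, then the $\VTCP$ has exactly one solution for every $q_1,q_2\in\R^n$.
\end{theorem}

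\begin{proof}
A solution exists by Proposition \ref{prop:even} and Theorem \ref{thm:exist}. Let $x$ and $y$ be solutions, and put $u_k=q_k+\A_kx^{m-1}$ and $v_k=q_k+\A_ky^{m-1}$ for $k=1,2$. These vectors are nonnegative, and $(u_1)_i(u_2)_i=(v_1)_i(v_2)_i=0$ for all $i$. So for every $i$ the left side of \eqref{eq:strong} equals
\[
(u_1-v_1)_i\,(u_2-v_2)_i=-(u_1)_i(v_2)_i-(v_1)_i(u_2)_i\le0 .
\]
Hence $x=y$.
\end{proof}

This proves \cite[Theorem 4.7]{LW}, without the assumptions that $m>2$ and that $\A_2$ is an $R$-tensor. Nothing below is needed for that result.

\begin{remark}
Besides the degree argument described in Section 1, there is a standard route through global homeomorphisms, in the spirit of Megiddo and Kojima \cite{MK}. One proves that the map in \eqref{eq:min} is injective, proves by a normalization argument that it is proper, and uses invariance of domain to see that its closed image is also open. Both routes need control of the map at infinity, and both use injectivity to obtain existence. The proof of Theorem \ref{thm:exist} needs neither. Its one topological input, Lemma \ref{lem:BU}, has a combinatorial proof that uses no degree theory \cite[Section 2.3]{M}.

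Some input of this kind is to be expected. For $\A_1=\A_2$ and $q_1=q_2$, Theorem \ref{thm:main} says that an injective homogeneous polynomial map $\R^n\to\R^n$ is onto, which is a case of the theorem of Bia\l ynicki-Birula and Rosenlicht \cite{BR}.
\end{remark}

Two examples show the role of the hypotheses in Theorem \ref{thm:exist}. The second also explains why the proof in \cite{LW} has to be replaced.

\begin{example}
Even order cannot be dropped. Let $n=1$, $m=3$ and $\A_1x^2=\A_2x^2=x^2$. Then $\tA$ is of type $VP$, but there is no solution for $q_1=q_2=1$.
\end{example}

\begin{example}\label{ex:false}
Type $VP$ cannot be weakened to type $VR_0$, even when $m>2$ and $\A_2$ is an $R$-tensor. Let $n=1$, $m=4$, $\A_1x^3=-x^3$ and $\A_2x^3=x^3$. Then $\A_1x^3\wedge\A_2x^3=-|x|^3$, so $\tA$ is of type $VR_0$, and $\A_2$ is an $R$-tensor. For $q_1=q_2=-1$, a solution would satisfy both $x^3\le-1$ and $x^3\ge1$. This contradicts \cite[Theorem 4.4]{LW}, which asserts solvability under these hypotheses.

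The homotopy used there is, for $q_1=q_2=0$,
\[
\bigl((1-t)x+t\A_1x^{m-1}\bigr)\wedge\bigl((1-t)e+\A_2x^{m-1}\bigr),\qquad 0\le t\le1.
\]
In our example it vanishes at $x=\sqrt{(1-t)/t}$ for $0<t\le1$, so its zeros are not bounded uniformly in $t$.

Assuming type strong $VP$ does not repair this homotopy. Let $n=2$ and
\[
\A_1x^3=\A_2x^3=(x_1^3+2x_2^3,\ 2x_1^3+x_2^3)^T .
\]
This map is injective, so $\tA$ is of type strong $VP$. It is positive at every nonzero $x\ge0$, so $\A_2$ is an $R$-tensor. It is an orientation-reversing homeomorphism and so has degree $-1$, whereas the homotopy argument would give degree $+1$.
\end{example}

For completeness we treat the two other principal results of \cite{LW}, where $m$ may have either parity. The first is \cite[Theorem 4.1]{LW}. The proof is the standard normalization argument \cite{G,PN}, written on the sphere.

\begin{theorem}
The set $\tA$ is of type $VR_0$ if and only if the solution set of the $\VTCP$ is bounded for every $q_1,q_2\in\R^n$.
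\end{theorem}

\begin{proof}
The solutions are the vectors $x/t$, where $t>0$ and $(x,t)$ lies in the compact set
\[
K=\bigl\{(x,t)\in S^n:\ t\ge0,\ (t^{m-1}q_1+\A_1x^{m-1})\wedge(t^{m-1}q_2+\A_2x^{m-1})=0\bigr\}.
\]
If $\tA$ is of type $VR_0$, then $t$ does not vanish on $K$. So $t\ge\delta$ on $K$ for some $\delta>0$, and every solution has norm at most $1/\delta$. If $\tA$ is not of type $VR_0$, then the problem with $q_1=q_2=0$ has a nonzero solution, and all its positive multiples are solutions.
\end{proof}

The second is \cite[Theorem 4.8]{LW}. There it is reduced to a theorem on $M$-tensor equations, by means of coefficients that depend on the unknown $x$. The classical least-element argument for $Z$-functions \cite{T}, with a ratio comparison familiar from Perron--Frobenius theory, proves it directly.

\begin{theorem}
Let $\tA$ be of type semi-positive, and let $\A_1$ and $\A_2$ be $Z$-tensors. Then the $\VTCP$ has exactly one positive solution whenever $q_1,q_2<0$.
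\end{theorem}

\begin{proof}
Since the off-diagonal entries are nonpositive, for $k=1,2$ we have
\begin{equation}\label{eq:Z}
0\le x\le y,\quad x_i=y_i\quad\Longrightarrow\quad(\A_kx^{m-1})_i\ge(\A_ky^{m-1})_i .
\end{equation}
The set $C=\{x\ge0: q_k+\A_kx^{m-1}\ge0,\ k=1,2\}$ is closed, and it contains a large multiple of the vector $d$ of Definition \ref{def:types}. So $e^Tx$ attains its minimum over $C$ at some point $x$. If $x_i=0$, then \eqref{eq:Z} applied to the pair $0\le x$ gives $(\A_kx^{m-1})_i\le0$, which is impossible because $q_k<0$. Thus $x>0$.

Suppose that $(q_k+\A_kx^{m-1})_i>0$ for some $i$ and both $k$. Decrease $x_i$ slightly. These two inequalities persist by continuity, and the constraints in the other rows persist by \eqref{eq:Z}. This contradicts minimality, so $x$ satisfies \eqref{eq:min}.

Now let $x$ and $y$ be any positive solutions, and let $\lambda=\max_j x_j/y_j$ be attained at $j=i$. If $\lambda>1$, then \eqref{eq:Z} applied to $x\le\lambda y$ gives
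\[
(\A_kx^{m-1})_i\ge\lambda^{m-1}(\A_ky^{m-1})_i\ge-\lambda^{m-1}(q_k)_i>-(q_k)_i,\qquad k=1,2,
\]
contrary to \eqref{eq:min}. Hence $x\le y$, and by symmetry $x=y$.
\end{proof}

\section{Conclusions}

For tensors of even order, the vertical tensor complementarity problem can be read off from one odd map on a sphere. The zeros of this map off the equator give the solutions, and type $VP$ says that there are no zeros on the equator. The Borsuk--Ulam theorem therefore gives existence at once, and type strong $VP$ alone gives unique solvability. In particular, the main theorem of Li and Wu is true, although the intermediate existence theorem used to derive it is not.

\end{document}
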